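# A short derivation of optimal margin and edge-enhanced intensity maps under one-dimensional Gaussian motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Margins and edge enhancements are two ways of restoring tumour coverage when motion blurs the delivered dose. For a one-dimensional tumour of length $t$ and Gaussian motion of standard deviation $\sigma$, Chan, Tsitsiklis and Bortfeld determined the intensity map of least total dose in each of these two families. A positive margin is optimal exactly when $t/\sigma>u^*\approx2.28$. An edge enhancement improves on pure scaling exactly when $t/\sigma>\hat u\approx2.11$, and the optimal one never extends outside the tumour. In this paper, we give a short, self-contained proof of these results, including their version for margins under interval uncertainty in the mean and standard deviation. One inequality reduces coverage to a constraint at the tumour edge, and each problem then amounts to maximizing an average of a single unimodal function. The two thresholds are the lengths at which the trapezoidal and midpoint rules integrate the Gaussian density exactly. We also solve the edge-enhancement problem under interval uncertainty, for maps built on the tumour enlarged by the range of the mean.

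## 1. Introduction

In radiation therapy, motion spreads dose out of the target and leaves its boundary underdosed. The usual remedy is to widen the field by a margin, and recipes for the width are well established (van Herk *et al* 2000). An alternative is to raise the intensity near the boundary. Such edge-enhanced maps arise when positional uncertainty is built into plan optimization (Lind *et al* 1993, Unkelbach and Oelfke 2004).

Chan *et al* (2010) gave an exact analysis of both remedies for a one-dimensional tumour under Gaussian motion. Their article derives the margin result from the first two derivatives of the total dose, and appeals to a plot for the uniqueness of the threshold. For edge enhancements, it refers to the thesis of Chan (2007) for two further steps. The first is that sufficient dose at the tumour edge implies sufficient dose throughout the tumour. The second is the minimization of a function of two variables involving a quotient of Gaussian integrals.

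The aim of this paper is to prove all of these statements directly. The first step becomes a pointwise inequality, by the classical argument for monotone likelihood ratios (Karlin and Rubin 1956). The two-variable minimization is not needed, because intensity placed outside the tumour contributes less to the edge dose than intensity placed just inside it. What remains are sign checks in one variable. No result from the literature is assumed.

We know of no proofs other than those in the article and the thesis. We were unable to consult the full text of the thesis, so our comparisons rest on the article and its account of the thesis.

The paper is organized as follows. Section 2 formulates the problems and section 3 states their solutions. Section 4 discusses the argument and its sources. Appendix A contains the entire proof of the results of Chan *et al* (theorems 1–3). Appendix B proves an extension (theorem 4).

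## 2. Methods

### 2.1. Problem setup

We use the model of Chan *et al* (2010). Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The tumour is the interval $[-t/2,t/2]$, with $t>0$. The motion is Gaussian with mean $\mu$ and standard deviation $\sigma>0$. A known mean is absorbed by shifting the beam, so we take $\mu=0$. An intensity map $w\ge0$ delivers the dose

$$d(y)=\int_{-\infty}^{\infty}w(x)\,\frac1\sigma\,\phi\Big(\frac{y-x}{\sigma}\Big)\,dx .$$

The map *covers* the tumour if $d(y)\ge1$ for $|y|\le t/2$. In each family below, we seek the covering map with the least total dose $D=\int w$.

### 2.2. Margin intensity maps

A margin map has parameters $m,\gamma\ge0$. It equals $\gamma$ for $|x|\le t/2+m$ and vanishes elsewhere, so $D=\gamma(t+2m)$. The case $m=0$ is called a *pure scaling*.

### 2.3. Margins under uncertainty

In the robust problem, coverage is required for every $\mu\in[\underline\mu,\bar\mu]$ and every $\sigma\in[\underline\sigma,\bar\sigma]$, where $\underline\sigma>0$. Changing the mean translates the dose. After recentring, the requirement is therefore to cover an *effective tumour* of length

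$$\bar t=t+\bar\mu-\underline\mu$$

at mean zero, for every $\sigma\in[\underline\sigma,\bar\sigma]$. As in formulation (9) of Chan *et al*, the maps are built on the effective tumour, which means that $\bar t$ replaces $t$ in their definition.

### 2.4. Edge-enhanced intensity maps

An edge-enhanced map has parameters $m\ge0$, $h\ge0$ and $0\le l\le t/2$, and is given by

$$w(x)=\begin{cases}1,&|x|<t/2-l,\\ 1+h,&t/2-l\le|x|\le t/2+m,\\ 0,&\text{otherwise.}\end{cases}$$

Its total dose is

$$D=t+2\,[\,hl+(1+h)m\,].\tag{1}$$

Taking $l=t/2$ gives the margin map with $\gamma=1+h$.

## 3. Results

The thresholds are defined by the functions

$$T(u)=\int_0^u\phi-u\,\frac{\phi(0)+\phi(u)}2,\qquad N(u)=u\,\phi(u/2)-\int_0^u\phi .\tag{2}$$

Up to sign, these are the errors of the trapezoidal and midpoint rules on $[0,u]$. We show in appendix A.2 that $T$ has exactly one positive zero, $u^*\approx2.28$, and that $N$ has exactly one positive zero, $\hat u\approx2.11$.

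### 3.1. Optimal margins

**Theorem 1** (Chan *et al* 2010). *For all $t,\sigma>0$ there is a unique optimal margin map. If $t/\sigma\le u^*$, then $m^*=0$. If $t/\sigma>u^*$, then $m^*$ is the unique positive solution of*

$$2\Big[\Phi\Big(\frac{t+m}\sigma\Big)-\Phi\Big(\frac{-m}\sigma\Big)\Big]=\frac{t+2m}\sigma\Big[\phi\Big(\frac{t+m}\sigma\Big)+\phi\Big(\frac m\sigma\Big)\Big].\tag{3}$$

*In both cases, $\gamma^*=[\Phi((t+m^*)/\sigma)-\Phi(-m^*/\sigma)]^{-1}$.*

### 3.2. Optimal margins under motion uncertainty

**Theorem 2** (Chan *et al* 2010). *The robust problem of section 2.3 has a unique optimal margin map. It is the map of theorem 1 with $(\bar t,\bar\sigma)$ in place of $(t,\sigma)$. In particular, its margin is positive exactly when $\bar t/\bar\sigma>u^*$.*

### 3.3. Optimal edge enhancements

*3.3.1. Analytical results.* Define

$$J(l)=\Phi\Big(\frac l\sigma\Big)+\Phi\Big(\frac t\sigma\Big)-\Phi\Big(\frac{t-l}\sigma\Big)-\frac12 .\tag{4}$$

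**Theorem 3** (Chan *et al* 2010). *For all $t,\sigma>0$ there is a unique optimal triple $(m^*,l^*,h^*)$, and $m^*=0$. If $t/\sigma\le\hat u$, then $l^*=t/2$, so the optimum is a pure scaling. If $t/\sigma>\hat u$, then $l^*$ is the unique solution in $(0,t/2)$ of*

$$J(l)=\frac l\sigma\Big[\phi\Big(\frac l\sigma\Big)+\phi\Big(\frac{t-l}\sigma\Big)\Big].\tag{5}$$

*In both cases, $h^*=[\,3/2-\Phi(t/\sigma)\,]/J(l^*)$.*

Equations (3) and (5) are the stationarity conditions numbered (18) and (21) by Chan *et al*. We have corrected two apparent misprints in our copy of that article: the prefactor of the integrand in (18) should be $1/\sqrt{2\pi}$, and the upper limit of the first integral in (21) should be $t/\sigma$.

*3.3.2. Implications.* Every covering margin map has $\gamma>1$, so it belongs to the edge-enhanced family. By the uniqueness in theorem 3, the optimal edge-enhanced map therefore delivers strictly less total dose than any covering map with a positive margin. When $t/\sigma>\hat u$, it also delivers strictly less than any covering pure scaling.

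Chan *et al* list robust edge enhancements as a topic for further work, and mention initial results in Chan (2007). Within their model, one additional inequality gives the solution.

**Theorem 4.** *Among edge-enhanced maps built on the effective tumour, the robust problem of section 2.3 has a unique optimum. It is the map of theorem 3 with $(\bar t,\bar\sigma)$ in place of $(t,\sigma)$.*

## 4. Discussion and conclusions

The proof is organized around one function, $K(x)$, the dose that reaches the tumour edge from unit intensity at the pair of points $\pm x$. An optimal margin maximizes the average of $K$ over an interval that starts at the centre and ends at or beyond the edge. An optimal enhancement maximizes the average of $K$ over an interval that starts at the edge and runs inwards. A margin pays when the value of $K$ at the edge exceeds its average over the tumour. An enhancement pays when the value of $K$ at the centre is below that average. These two comparisons are the trapezoidal and midpoint rules in (2).

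The model, theorems 1–3 and the statement that edge coverage suffices are due to Chan *et al* (2010). Our proof of theorem 1 streamlines their appendix A, whose threshold function is $2T$, and our proof of theorem 2 is essentially theirs. The main simplification is in theorem 3, where inequalities (A.2) and (A.5) take the place of the two steps deferred to the thesis. The techniques themselves are classical. Inequality (A.2) is the single-crossing argument of Karlin and Rubin (1956), and (A.5) is an instance of weak duality in linear programming. The sign rule in appendix A.2 is familiar from monotone forms of l'Hôpital's rule (Pinelis 2006).

All optimality statements here are one-dimensional and refer to the two families in section 2. We have not treated the three-dimensional extension outlined in appendix C of Chan *et al*.

## Appendix A. Proofs of theorems 1–3

Dividing all lengths by $\sigma$ preserves coverage and divides $D$ by $\sigma$. We therefore take $\sigma=1$ in A.1–A.4, and write $a=t/2$.

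### A.1. Reduction to the tumour edge

For $x,y\ge0$, put

$$K_y(x)=\phi(x-y)+\phi(x+y)=2\phi(y)\,e^{-x^2/2}\cosh(xy).$$

Then $\int_0^\infty K_y=1$. For an even map $w$, the dose is even and $d(y)=\int_0^\infty wK_y$. Moreover,

$$(\log K_y)'(x)=y\tanh(xy)-x.\tag{A.1}$$

Write $K=K_a$. We draw two consequences from (A.1).

**Shape of $K$.** For $y=a$, the right-hand side of (A.1) is strictly concave on $[0,\infty)$, zero at $x=0$ and negative for $x\ge a$. Hence there is $c\in[0,a)$ such that $K'>0$ on $(0,c)$ and $K'<0$ on $(c,\infty)$.

**Lemma.** *A margin or edge-enhanced map covers the tumour if and only if $d(a)=\int_0^\infty wK\ge1$.*

*Proof.* Necessity is clear. For any such map there is $b\ge0$ with $w\ge1$ on $[0,b)$ and $w\le1$ on $(b,\infty)$. Let $0\le y\le a$. The right-hand side of (A.1) increases with $y\ge0$, so the positive function $\rho=K_y/K$ is nonincreasing. Thus $(w-1)\rho\ge(w-1)\rho(b)$ on both sides of $b$. Integrating against $K$ gives

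$$d(y)-1=\int_0^\infty(w-1)\rho K\ \ge\ \rho(b)\int_0^\infty(w-1)K=\rho(b)\,[\,d(a)-1\,],\tag{A.2}$$

which proves sufficiency. ∎

For use below, note that

$$K(0)=2\phi(t/2),\qquad K(a)=\phi(0)+\phi(t),\qquad \int_0^aK=\int_0^t\phi .\tag{A.3}$$

### A.2. The two thresholds

Say that a continuous function *rises and falls* if it starts from the value 0 at 0, increases strictly up to some positive point, and decreases strictly on the rest of its domain, if any remains. Such a function has at most one positive zero, and is positive before that zero and negative after it. Consequently, if $F(0)=0$ and $F'$ is a positive function times one that rises and falls, then $F$ also rises and falls.

We have $T(0)=T'(0)=0$ and

$$T''(u)=\tfrac12u(1-u^2)\phi(u).$$

So $T'$ rises and falls, and hence so does $T$. Similarly, $N(0)=0$ and $N'(u)=\phi(u/2)B(u)$, where

$$B(u)=1-\tfrac14u^2-e^{-3u^2/8},\qquad B'(u)=\tfrac14u\,\big(3e^{-3u^2/8}-2\big).$$

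So $B$ rises and falls, and hence so does $N$.

As $u\to\infty$, we have $T\to-\infty$ and $N\to-1/2$. Each function therefore has exactly one positive zero, at which it passes from positive to negative. Evaluation gives $T(2.28)>0>T(2.285)$ and $N(2.105)>0>N(2.11)$. These values serve only to locate $u^*$ and $\hat u$.

### A.3. Proof of theorem 1

Put $b=a+m$. By the lemma, the least admissible height is

$$\gamma=\frac1{\int_0^bK}=\frac1{\Phi(t+m)-\Phi(-m)}.$$

Since $D=2\gamma b$, we must maximize the average $b^{-1}\int_0^bK$ over $b\ge a$. The derivative of this average is $G(b)/b^2$, where

$$G(b)=bK(b)-\int_0^bK .$$

For $b\ge a$ we have $G'(b)=bK'(b)<0$. Also $G(b)\to-1$ as $b\to\infty$, and $G(a)=-T(t)$ by (A.3).

If $t\le u^*$, then $G<0$ on $(a,\infty)$, and the unique maximizer is $b=a$. If $t>u^*$, then $G(a)>0$, and the unique maximizer is the unique zero of $G$ in $(a,\infty)$. The equation $G(a+m)=0$ is (3). ∎

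### A.4. Proof of theorem 3

*The best interval inside the tumour.* By (4), $J(l)=\int_{a-l}^aK$. Consider the average $A(l)=J(l)/l$ for $0<l\le a$. Its derivative is $E(l)/l^2$, where

$$E(l)=lK(a-l)-J(l),\qquad E'(l)=-lK'(a-l).$$

By the shape of $K$, the function $E$ rises and falls on $[0,a]$. By (A.3), $E(a)=N(t)$.

If $t\le\hat u$, then $E>0$ on $(0,a)$, and $A$ has the unique maximizer $l^*=a$. If $t>\hat u$, then $E(a)<0$, and the unique maximizer $l^*$ is the unique zero of $E$ in $(0,a)$. The equation $E(l)=0$ is (5).

Let $\lambda=A(l^*)$. Since $A(l)\to K(a)$ as $l\to0$, and $K$ decreases strictly beyond $a$,

$$J(l)\le\lambda l\quad(0\le l\le a),\qquad K(x)<K(a)\le\lambda\quad(x>a).\tag{A.4}$$

*No other map does as well.* Let $\Delta=1-\int_0^aK=3/2-\Phi(t)>0$. This is the dose missing at the edge when $m=h=0$. By the lemma, a map covers the tumour exactly when the first inequality below holds. The second inequality follows from (A.4), and the final equality is (1):

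$$\Delta\ \le\ hJ(l)+(1+h)\int_a^{a+m}K\ \le\ \lambda\,[\,hl+(1+h)m\,]=\frac\lambda2\,(D-t).\tag{A.5}$$

Thus every covering map has $D\ge t+2\Delta/\lambda$. Equality forces $m=0$, by the strict inequality in (A.4). It then forces $hJ(l)=\lambda hl=\Delta>0$, so $l=l^*$ and $h=\Delta/J(l^*)$. Conversely, this triple gives equality throughout (A.5). It therefore covers the tumour and is the unique optimum. ∎

### A.5. Proof of theorem 2

Every robustly covering map covers the effective tumour at $\sigma=\bar\sigma$. It therefore suffices to show that the unique optimum for $(\bar t,\bar\sigma)$ also covers it for all $\sigma<\bar\sigma$. The lemma applies for each $\sigma$, so we need only check that the edge dose is nonincreasing in $\sigma$. For a margin map, this dose is

$$\gamma\,\big[\,\Phi((\bar t+m)/\sigma)+\Phi(m/\sigma)-1\,\big],$$

and both arguments of $\Phi$ are nonincreasing in $\sigma$. ∎

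## Appendix B. Proof of theorem 4

As in A.5, it suffices to show that the optimum for $(\bar t,\bar\sigma)$ has an edge dose that is nonincreasing in $\sigma$. This map has $m=0$, so its edge dose is $\Phi(\bar t/\sigma)-\frac12+hJ(l)$, with $\bar t$ in place of $t$ in (4). The first term decreases with $\sigma$.

Put $\psi(z)=z\phi(z)$, $p=l/\sigma$ and $q=(\bar t-l)/\sigma$, so that $0<p\le q$. With $l$ and $\bar t$ fixed,

$$-\sigma\,\frac{\partial J}{\partial\sigma}=\psi(p)+\psi(p+q)-\psi(q).$$

We show that the right-hand side is nonnegative.

If $p\ge1$, then $\psi(p)\ge\psi(q)$, because $\psi$ decreases on $[1,\infty)$, and $\psi(p+q)>0$.

If $p<1$, note that $\psi'(z)=(1-z^2)\phi(z)$ has minimum value $-2\phi(\sqrt3)=-(2/e)\phi(1)>-\phi(1)$. Hence

$$\psi(q)-\psi(p+q)\le p\,\phi(1)\le p\,\phi(p)=\psi(p).\qquad∎$$
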